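\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\RE{\textsc{Random Edge}}
\newcommand\E{{\mathbb E}}
\newcommand\fpiv{f_{\mathrm{piv}}}
\newcommand\find{f_{\mathrm{ind}}}
\newcommand\frnd{f_{\mathrm{rnd}}}

\title{\RE\ Can Take Exponential Time\\
on Degenerate Linear Programs\\ in Three Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a $3$-polytope be given by $n$ distinct, possibly redundant,
half-spaces. We show that the worst-case expected number of pivots that
the simplex algorithm with the \RE\ rule needs to reach an optimal
vertex is
\[
  2^{\Theta(n^2)},\qquad 2^{\Theta(n)},\qquad\text{or}\qquad\Theta(n^{3/2}),
\]
according to whether ties in the ratio test are broken by the largest
pivot element (the rows may be scaled arbitrarily), by the least index,
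or uniformly at random. No tie-breaking rule is worse than $2^{O(n^2)}$.
\end{abstract}

\section{Introduction}

A step of the simplex algorithm involves two decisions: which improving
direction to take, and which of the constraints that stop the motion to
put into the basis. The \RE\ rule makes the first decision uniformly at
random. On a nondegenerate program the second one is forced, and
analyses of the rule are usually carried out in that setting.

In growing dimension, \RE\ is superpolynomial (Friedmann, Hansen \&\
Zwick~\cite{FHZ}). In dimension three it is fast. Kaibel, Mechtel,
Sharir \&\ Ziegler~\cite{KMSZ1,KMSZ2} proved that on simple
$3$-polytopes with $n$ facets its worst-case expected path length lies
between $1.3473\,n$ and $1.4943\,n$ for large~$n$. Their upper bound
carries over to degenerate programs if these are perturbed. But a
randomized rule does not need a perturbation in order to avoid cycling
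forever, so one may ask whether the linear bound holds without it. We
show that it fails for three standard versions of the ratio test, and we
determine by how much.

Cycling goes back to Hoffman~\cite{Hoffman} and Beale~\cite{Beale}.
Avis, Kaluzny \&\ Titley-P\'eloquin~\cite{AKT} developed Beale's planar
picture into a method for constructing cycles, and Hall \&\
McKinnon~\cite{HM} found small cycles for the largest pivot ratio test.
A random rule escapes quickly from any one short cycle. The closest
earlier lower bound that we know comes from point location: Devillers,
Pion \&\ Teillaud~\cite{DPT} constructed planar triangulations with $n$
vertices in which the stochastic visibility walk has expected length
$2^{\Omega(n^{1/3})}$. That walk can be read as \RE\ at a degenerate
vertex in dimension three, with ties broken by the specially designed
triangulation. On the positive side, a linear number of pivots per
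vertex suffices in any dimension if one controls both decisions and is
given a feasible improving direction (Kukharenko \&\ Sanit\`a~\cite{KS};
see also Black, Kafer \&\ Sanit\`a~\cite{BKS}).

Throughout, a \emph{program} has the form
\[
  \min\{x_3\ :\ a_i\cdot x\le b_i \text{ for } i=1,\dots,n\},
\]
where the feasible region $P\subset\mathbb R^3$ is a $3$-dimensional
polytope and the constraints define distinct half-spaces. A \emph{basis}
consists of three constraints with independent normals that are tight at
a vertex of~$P$. Each \emph{pair} $e$ in a basis determines a direction
$r_e$, along which the two constraints of $e$ stay tight and the third
becomes slack. The pair is \emph{improving} if $x_3$ decreases along
$r_e$; we then scale $r_e$ to have third coordinate~$-1$. In one
\emph{pivot}, \RE\ selects an improving pair $e$ uniformly at random and
moves as far as possible along~$r_e$, perhaps by distance zero. The
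\emph{candidates} are the constraints $j$ with $a_j\cdot r_e>0$ that are
tight at the point reached. One of them is \emph{added} to $e$ to form
the next basis. (In tableau language, its slack variable leaves.) We
consider three rules for choosing it.
\begin{itemize}
\item[$\circ$] \emph{Largest pivot:} maximize $a_j\cdot r_e$, as is
  customary for numerical stability \cite{Harris,HM}. Any remaining ties
  are broken by index.
\item[$\circ$] \emph{Least index:} minimize $j$, as in the ratio test of
  Bland's rule~\cite{Bland}.
\item[$\circ$] \emph{Random:} choose a candidate uniformly at
  random~\cite{Dantzig}.
\end{itemize}

Let $\fpiv(n)$, $\find(n)$ and $\frnd(n)$ be the corresponding suprema,
over all programs with at most $n$ constraints and all starting bases,
of the expected number of pivots until an optimal vertex is reached. The
examples of Section~\ref{sec:low} (Theorem~\ref{thm:low}) and the
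estimates of Section~\ref{sec:up} (Theorem~\ref{thm:up}) give
\begin{align*}
  2^{n^2/24-O(n)}\ &\le\ \fpiv(n)\ \le\ n^3\,2^{n^2/4},\\
  2^{n/2-3}\ &\le\ \find(n)\ \le\ n^2\,2^{n},\\
  c\,n^{3/2}\ &\le\ \frnd(n)\ \le\ 30\,n^{3/2}
\end{align*}
for large $n$, with a constant $c>0$. The first upper bound holds for
every tie-breaking rule. Thus, up to the constant in the exponent, the
largest pivot rule is as bad as an adversary. Our examples have many
redundant constraints. In Section~\ref{sec:disc} we show that this is
necessary in dimension three, and that it can be avoided in dimension
four.

\section{Lower Bounds}
\label{sec:low}

In all our examples the time is spent at a single vertex, where the
algorithm becomes a walk on the pairs of a planar point set. The picture
is that of G\"artner et al.~\cite{GSTVW}. In their process a fixed
vertical line decides which point is dropped; here a coin will decide.

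Let $X$ be a finite set of points $p=(\xi_p,\eta_p)$, not all on a line,
with weights $w_p>0$. The weights are $1$ unless stated otherwise. Put
$a_p=w_p\,(\xi_p,1,\eta_p)$, and take the $|X|+1$ constraints
\[
  a_p\cdot x\le 0\quad(p\in X),\qquad -\sum_{p\in X}a_p\cdot x\le 1 .
\]
The feasible region is bounded because the $a_p$ span $\mathbb R^3$, and
small positive multiples of $(0,-1,0)$ lie in its interior. For
$r=(\alpha,\beta,-1)$ we have
\begin{equation}\label{eq:depth}
  a_p\cdot r\ =\ w_p\,(\alpha\xi_p+\beta-\eta_p),
\end{equation}
which is the weighted depth of $p$ below the line $\eta=\alpha\xi+\beta$.
A line below all of $X$ shows that the origin is not optimal.

By~\eqref{eq:depth}, the bases at the origin are the triangles spanned
by~$X$, and the improving pairs of a triangle are its nonvertical lower
sides. We write a pair as $(p,q)$, with $p$ to the left of~$q$. A point
\emph{blocks} $(p,q)$ if it lies strictly below the line~$pq$. The
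algorithm leaves the origin exactly when it selects a pair without
blockers. Otherwise the candidates are the blockers, and when a blocker
$z$ is added, the next pair is
\begin{equation}\label{eq:step}
\begin{cases}
  (z,q) & \text{if }\xi_z\le\xi_p,\\
  (p,z) & \text{if }\xi_z\ge\xi_q,\\
  (p,z)\text{ or }(z,q),\text{ by a fair coin,} & \text{if }\xi_p<\xi_z<\xi_q.
\end{cases}
\end{equation}
To start the walk at $(p,q)$, we use a basis $\{p,q,z\}$ with $z$ above
the line~$pq$. Then $(p,q)$ is selected with probability at
least~$\frac12$, and with probability $1$ if $\xi_p<\xi_z<\xi_q$.

\subsection{Least Index}

\paragraph{The frame.}
Let $I$ be the segment from $(1,0)$ to $(2,1)$, and let $I'$ be its
mirror image in the vertical axis. A \emph{frame} is a union of four
sets $S,G,H,T$, placed as follows.
\begin{center}
\begin{tikzpicture}[scale=1.1]
  \draw[very thick] (1,0)--(2,1) node[right]{$H$};
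  \draw[very thick] (-1,0)--(-2,1) node[left]{$G$};
  \fill (-3,-1) circle (2pt) node[left]{$S$};
  \fill (3,-1) circle (2pt) node[right]{$T$};
  \draw[dashed] (-3,-1)--(1.6,0.6);
  \fill (1.6,0.6) circle (1.8pt) node[above left]{$h$};
  \draw[dotted] (-3,-1)--(3,-1);
\end{tikzpicture}
\end{center}
To obtain $H$, take any set $Z$ of at least two points with distinct
abscissae, rescale the abscissae into $[1,2]$ by an increasing affine
function, and apply the map
$(\xi,\eta)\mapsto(\xi,\xi-1+\varepsilon\eta)$. This flattens $Z$
along~$I$ and preserves the relations left/right and above/below. We
speak of a frame \emph{around}~$Z$. The set $G$ is a finite subset
of~$I'$. The set $S$ lies on a segment of slope $3$ and length
$\varepsilon$ through $(-3,-1)$, and $T$ lies on the mirror image of that
segment.

For small $\varepsilon>0$ the blockers are as follows, where each
lower-case letter denotes a point of the corresponding set.
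\begin{equation}\label{eq:table}
\begin{tabular}{|c|l|}
\hline
pair & blockers\\
\hline
$(h,\bar h)$ & $T$; the points of $H$ below the line $h\bar h$\\
$(h,t)$ & $S$; $G$; $H$ left of $h$; $T$ right of $t$\\
$(g,t)$ & $S$; $G$ right of $g$; $T$ right of $t$\\
$(g,\bar g)$ & $S$\\
$(s,g)$ & $T$; $H$; $G$ right of $g$; $S$ left of $s$\\
$(s,h)$ & $T$; $H$ left of $h$; $S$ left of $s$\\
$(s,t)$ & $S$ left of $s$; $T$ right of $t$\\
\hline
\end{tabular}
\end{equation}
Indeed, consider the slopes of the lines from $(-3,-1)$ to other points.
The point $(3,-1)$ gives slope~$0$. From left to right, the slopes
increase from $\frac14$ to $\frac25$ along $I$, and they decrease from
$2$ to $\frac12$ along~$I'$. All of them are less than~$3$. This proves
the last three rows, and rows two and three follow by reflection. The
line through $I$ passes above $T$ and below $S\cup G$, which gives row
one; row four is its reflection.

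\paragraph{Example 1.}
Let $H$ consist of $k\ge2$ points $h_1,\dots,h_k$ on $I$, numbered from
right to left. Let $g_j$ be the mirror image of $h_j$, and let $S=\{s\}$
and $T=\{t\}$. We index the constraints in the order
\[
  h_1,\dots,h_k,\ g_1,\dots,g_k,\ s,\ t,
\]
and start at $(s,h_1)$, using the basis $\{s,g_1,h_1\}$.

At $(s,h_j)$ with $j<k$, the least index rule adds $h_{j+1}$. A coin
then decides between $(s,h_{j+1})$ and $(h_{j+1},h_j)$. In the second
case $t$ is the only blocker. After it, the points $h_{j+2},\dots,h_k$
and $g_1$ are added, with no coin tossed, and we arrive at $(g_1,t)$. In
the same way, at $(g_j,t)$ with $j<k$ a coin decides between
$(g_{j+1},t)$ and $(g_j,g_{j+1})$. In the second case $s$ and then $h_1$
are added, and we are back at $(s,h_1)$.

Thus each attempt to get from $(s,h_1)$ or $(g_1,t)$ to the unblocked
pair $(s,t)$ succeeds with probability $2^{-(k-1)}$. The expected number
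of pivots is at least $2^{k-1}$, and there are $2k+3$ constraints.

\subsection{Largest Pivot}

By scaling the rows, we can make the largest pivot rule imitate the least
index rule. It can also do more, since it can choose between two points
of equal weight according to the slope of the current line. We use this
to send the walk through the same sets $H$ and $G$ linearly many times,
in such a way that one bad coin toss undoes all progress.

\paragraph{Example 2.}
For $k\ge2$ and $\ell\ge1$, take the points
\begin{align*}
  h_j&=\Big(1+12^{-\ell}\,\tfrac{k-j}{k},\ \tfrac{k-j}{k}\Big) &&(1\le j\le k),\\
  s_i&=(-3,\,-12^{\,i-1}) &&(1\le i\le\ell),\\
  m_i&=(0,\,-2\cdot12^{\,i-1}) &&(1\le i<\ell),
\end{align*}
together with the mirror images $g_j$ of $h_j$ and $t_i$ of~$s_i$. This
gives $2k+3\ell$ constraints. The points $h_j$ lie in $[1,2)\times[0,1)$,
on a line of slope $12^\ell$, which is steeper than every line $s_ih_j$.

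Give rank $j$ to $h_j$ and $g_j$, rank $k+2i-1$ to $s_i$ and $t_i$, and
rank $k+2i$ to~$m_i$. A point of rank $\rho$ gets weight $\delta^\rho$.
Here $\delta>0$ is less than the ratio of the smallest to the largest
nonzero vertical distance between a point and a nonvertical line through
two points. All coefficients can be taken rational, of encoding length
polynomial in $k+\ell$.

By~\eqref{eq:depth}, the largest pivot rule adds a blocker of least rank.
Of two mirror images, the right one is deeper below any line of positive
slope. Hence, at a pair of positive slope, the rule adds the first
blocker in the list
\[
  h_1,\dots,h_k,\ t_1,m_1,\ t_2,m_2,\ \dots,\ t_\ell .
\]
At a pair of negative slope it uses the mirrored list. We say that
\emph{round $i$} begins when the walk is at $(s_i,h_1)$ or at
$(g_1,t_i)$. The basis $\{s_1,g_1,h_1\}$ starts round~$1$. By symmetry it
is enough to follow a round from $(s_i,h_1)$.

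\begin{enumerate}
\item At $(s_i,h_j)$ with $j<k$, the first blocker is $h_{j+1}$. A coin
  decides between $(s_i,h_{j+1})$ and $(h_{j+1},h_j)$. Call the second
  outcome \emph{bad}.
\item After a bad outcome $t_1$ is added, which gives $(h_{j+1},t_1)$.
  This line has slope at most $-\frac12$, so it has height at least $1$
  for $\xi\le-1$. Hence $g_1$ is added, and the walk is at $(g_1,t_1)$.
  Round $1$ begins again.
\item Without a bad outcome the walk reaches $(s_i,h_k)$, and then
  $(s_i,t_1)$. For $j<i$, the line $s_it_j$ has positive slope, passes
  below $h_1,\dots,h_k$, and has height less than $-6\cdot12^{j-1}$ at
  $\xi=0$. Thus $m_1,\dots,m_j$ do not block it, and $t_{j+1}$
  replaces~$t_j$. The walk therefore arrives at $(s_i,t_i)$. If $i=\ell$,
  this pair is unblocked.
\item If $i<\ell$, then $m_i$ is the only blocker of least rank. Adding
  it gives $(s_i,m_i)$ or its mirror image; consider the former. For
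  $|\xi|\le3$ this line has height at most $-12^{i-1}$, so no point of
  rank at most $k+2i$ blocks it. Its slope is negative, so $s_{i+1}$ is
  added, which gives $(s_{i+1},m_i)$. The new line has positive slope,
  and its height at $\xi=1$ is $\frac43\cdot12^{i-1}>1$. Hence $h_1$ is
  added, and round $i+1$ begins.
\end{enumerate}

To leave the origin, the walk has to avoid the bad outcome $(k-1)\ell$
times in a row. The expected number of pivots is therefore at least
$2^{(k-1)\ell}$.

\subsection{Random Tie-Breaking}

With random ties, a frame with $|S|=|T|=1$ and $|G|=|H|=N$ holds the walk
for only about $\sqrt N$ attempts. We will make each attempt cost
$\Omega(N)$ pivots by placing further frames inside~$H$.

It is convenient to use continuous time. Every point has an independent
Poisson clock of rate~$1$, and it is added if its clock rings while it
blocks the current pair. The resulting sequence of pairs is that of \RE\
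with random tie-breaking. We need the following form of a standard fact
about records.

\begin{lemma}\label{lem:records}
From a list of $M$ items pick one uniformly, and then repeatedly pick
uniformly among the items that follow the last pick. After each pick
except the first, stop with probability~$\frac12$. For $1\le u\le M$, one
of the last $u$ items is picked with probability at most $3\sqrt{u/M}$.
\end{lemma}

\begin{proof}
Ignore the stopping at first. Whatever happened before, the first pick
among the last $r$ items is uniform on them. So the $r$-th item from the
end is picked with probability $1/r$, independently for all~$r$. If $K$
is the number of picks before the last $u$ items, the probability in
question is at most
\[
  \E\,2^{1-K}\ =\ 2\prod_{r=u+1}^{M}\Big(1-\frac1{2r}\Big)
  \ \le\ 2\prod_{r=u+1}^{M}\sqrt{\frac r{r+1}}\ \le\ 3\sqrt{\frac uM}.
  \qedhere
\]
\end{proof}

\paragraph{Excursions.}
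Consider a frame with $|T|\le|S|\le|G|\le|H|$. An \emph{excursion} begins
when a point of $T$ is added at a pair inside~$H$, and it ends when the
pair is again inside~$H$. By \eqref{eq:step} and~\eqref{eq:table}, it
passes through pairs of the types
\[
  (h,t),\ (g,t),\ (g,\bar g),\quad\text{and then}\quad
  (s,g),\ (s,h),\ (h,\bar h),
\]
unless it gets to type $(s,t)$, which it then never leaves. Its
\emph{first half} lasts until the first ring in~$S$. Up to the pair
$(g,\bar g)$, the points added from $G\cup S$ follow the process of
Lemma~\ref{lem:records}, for the list consisting of $G$ from left to
right and then~$S$. In the \emph{second half}, which starts at $(s,g)$,
the same holds for the list consisting of $H$ from right to left and
then~$T$.

We say that the excursion \emph{fails} at the moment when it reaches type
$(s,t)$, or when one of the $|S|$ leftmost points of $H$ is added in the
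second half. Lemma~\ref{lem:records} gives
\begin{equation}\label{eq:fail}
  \Pr[\text{failure}]\ \le\ 3\sqrt{|S|/|G|}+3\sqrt{2|S|/|H|}
  \ \le\ 8\sqrt{|S|/|G|}.
\end{equation}
The first half has mean duration $1/|S|$. Type $(s,g)$ is left at rate at
least $|H|$. Before failure, type $(s,h)$ is left at rate at least
$|S|/2$. Hence
\begin{equation}\label{eq:time}
  \E[\text{time until the excursion ends or fails}]\ \le\ 4/|S|.
\end{equation}

\paragraph{Example 3.}
Let $N$ be a large power of $2$, and put $L=\lfloor\sqrt{\log_2N}\rfloor$
and $\kappa=20$. Let $X_\kappa$ consist of $N$ points on a horizontal
line. For $\kappa<i\le L$, let
\[
  X_i=S_i\cup G_i\cup X_{i-1}\cup T_i
\]
be a frame around $X_{i-1}$, which we identify with its flattened copy.
The sizes are
\begin{align*}
  |G_i|&=2^{-i}N, & |T_i|&=2^{-i^2}N, & |S_i|&=2^i\,|T_i| &&(\kappa<i<L),\\
  |G_L|&=N, & |T_L|&=1, & |S_L|&=2^\kappa .
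\end{align*}
Then $X=X_L$ has fewer than $3N$ points, and
\begin{equation}\label{eq:ratio}
  2^{2i+1}\ \le\ |T_i|/|T_{i+1}|\ \le\ 2^{4i+4}\qquad(\kappa<i<L).
\end{equation}
The \emph{level} of a pair is the least $i\ge\kappa$ such that $X_i$
contains it. We start at a pair of level $\kappa$ and observe the walk up
to time $D=2^{-15}\sqrt N$. We claim that its expected time at level
$\kappa$ is at least $D/2$.

By the first row of~\eqref{eq:table}, the blockers outside $X_i$ of a
pair in $X_i$ are exactly the points of $T_{i+1}\cup\dots\cup T_L$. So
the level rises to $i$ only through a ring in~$T_i$. Such a rise starts
an excursion in the frame $X_i$, an \emph{$i$-excursion}, which is cut
short if the level rises further. The expected number of $i$-excursions
is at most $|T_i|D$.

Call time at level $i$ \emph{regular} if it belongs to an $i$-excursion
that has not yet failed, and \emph{lost} otherwise. By~\eqref{eq:time},
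the expected regular time at level $i$ is at most $4D|T_i|/|S_i|$. For
$\kappa<i<L$, a period of lost time at level $i$ ends no later than the
next ring in $T_{i+1}$, so its mean length is at most $1/|T_{i+1}|$. It
begins in one of three ways.
\begin{enumerate}
\item[(a)] An $i$-excursion fails. By~\eqref{eq:fail}, the expected
  number of such events is at most $8\cdot2^{\,i-i^2/2}\,|T_i|D$.
\item[(b)] An $(i+1)$-excursion ends at level exactly~$i$. Then a point
  of $S_i\cup G_i\cup T_i$ was added in its second half. The points of
  $T_i$ come first in the list for that half, so one of them is added
  with probability at most $|T_i|/N$. The points of $S_i\cup G_i$ are
  among the last $|S_i|+|G_i|+|T_{i+1}|\le3|G_i|$ items. By
  Lemma~\ref{lem:records}, the expected number of such events is at most
  $7\cdot2^{-i/2}\,|T_{i+1}|D$.
\item[(c)] The walk comes down from a level above $i+1$, directly or
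  through one stay at level $i+1$. Each maximal interval spent above
  level $i+1$ causes at most one such event, and it begins with a ring in
  some $T_j$ with $j\ge i+2$. By~\eqref{eq:ratio}, the expected number of
  such events is at most $2^{-i}\,|T_{i+1}|D$.
\end{enumerate}
Using~\eqref{eq:ratio} once more, we bound the expected time at the
levels $\kappa<i<L$ by
\[
  D\sum_{i>20}\Big(4\cdot2^{-i}+2^{\,5i+7-i^2/2}+7\cdot2^{-i/2}+2^{-i}\Big)
  \ <\ \frac D8 .
\]
At level $L$ the expected regular time is at most $2^{-18}D$. Time is
lost there only if an $L$-excursion fails, and by~\eqref{eq:fail} this
happens with probability at most $8D\sqrt{2^{20}/N}=\frac14$. The claim
follows.

A pair of level $\kappa$ is blocked by all of $T_{\kappa+1}$, so at this
level pivots occur at rate at least $|T_{\kappa+1}|=\Omega(N)$. The
expected number of pivots is thus $\Omega(ND)=\Omega(N^{3/2})$. A point
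of $G_{\kappa+1}$ completes the starting pair to a starting basis, at the
cost of a factor of at most~$2$.

\medskip
Now take $k=\lfloor(n-3)/2\rfloor$ in Example~1, take
$k=\lfloor n/4\rfloor$ and $\ell=\lfloor n/6\rfloor$ in Example~2, and
take $n/6<N\le n/3$ in Example~3. This yields our lower bounds.

\begin{theorem}\label{thm:low}
There is a constant $c>0$ such that, for all sufficiently large~$n$,
\[
  \fpiv(n)\ge2^{(\lfloor n/4\rfloor-1)\lfloor n/6\rfloor},\qquad
  \find(n)\ge2^{n/2-3},\qquad
  \frnd(n)\ge c\,n^{3/2}.
\]
\end{theorem}

\section{Upper Bounds}
\label{sec:up}

We return to an arbitrary program, as defined in the introduction, and
bound the time spent at one vertex. A general tie-breaking rule may be
randomized and may depend on the whole past of the algorithm.

\begin{theorem}\label{thm:vertex}
Let $v$ be a nonoptimal vertex at which $k$ constraints are tight. From
any basis at $v$, the expected number of pivots until \RE\ has left $v$
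is at most
\begin{enumerate}
\item[\rm(i)] $\frac14k^2\,2^{k^2/4}$ for every tie-breaking rule,
\item[\rm(ii)] $k\,2^{k-2}$ for the least index rule,
\item[\rm(iii)] $5\,k^{3/2}$ for random tie-breaking.
\end{enumerate}
\end{theorem}

The polytope $P$ has at most $2n-4$ vertices, and the algorithm never
returns to a vertex that it has left. Moreover, the numbers $k_v$ of
tight constraints satisfy $\sum_vk_v\le6n$. Indeed, if $P$ has $F$
facets, then exactly $F$ constraints define facets, and by Euler's
formula they contribute at most $6F-12$. Every other constraint is tight
at no more than two vertices. Hence $\sum_vk_v^{3/2}\le6n^{3/2}$, and
Theorem~\ref{thm:vertex} has the following consequence.

\begin{theorem}\label{thm:up}
On a program with $n$ constraints, \RE\ with any tie-breaking rule
reaches an optimal vertex after at most $n^3\,2^{n^2/4}$ pivots in
expectation. Furthermore, $\find(n)\le n^2\,2^n$ and
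$\frnd(n)\le30\,n^{3/2}$.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:vertex}. Let $C$ be the
set of constraints tight at~$v$. We work in the plane
$\Pi=\{r:r_3=-1\}$ of improving directions. For $i\in C$ and
$A\subseteq C$, put
\[
  \lambda_i=\{r\in\Pi: a_i\cdot r=0\},\qquad
  Q(A)=\{r\in\Pi: a_i\cdot r\le0\text{ for all }i\in A\},
\]
and let $\bar a_i$ consist of the first two coordinates of~$a_i$. Since
$P$ is $3$-dimensional and $v$ is not optimal, every $Q(A)$ is
$2$-dimensional.

For an improving pair $e=\{p,q\}$, the lines $\lambda_p$ and $\lambda_q$
cross at~$r_e$. As before, $j\in C$ \emph{blocks} $e$ if
$a_j\cdot r_e>0$, and the algorithm leaves $v$ when it selects an
unblocked pair. Suppose that a blocker $j$ is added. We call the
improving pairs of the new basis the \emph{successors} of~$e$. The pair
$e$ itself is not one of them, because $j$ becomes slack along $-r_e$. So
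each successor contains $j$, and it is selected with probability at
least~$\frac12$. The pair $\{p,j\}$ is a successor if and only if
$\lambda_p$ and $\lambda_j$ cross at a point $r$ with $a_q\cdot r<0$.

\begin{lemma}\label{lem:segment}
Suppose that the blocker $j$ is added at $e=\{p,q\}$, and that
$y\in\lambda_p\cap Q(\{q,j\})$. Then $\{p,j\}$ is a successor, and
$r_{\{p,j\}}$ lies on the half-open segment $(r_e,y]$.
\end{lemma}

\begin{proof}
We have $a_j\cdot r_e>0\ge a_j\cdot y$, so $\lambda_j$ crosses this
segment. On $\lambda_p$, the function $a_q\cdot r$ vanishes only
at~$r_e$. It is nonpositive at $y$, hence negative on the segment.
\end{proof}

\paragraph{Case (i): an arbitrary rule.}
We use the usual monotonicity argument for the dual simplex algorithm in
the plane~$\Pi$. Let $e=\{p,q\}$ be the current pair. Fix a strictly
positive combination $\theta$ of $\bar a_p$ and $\bar a_q$ that is
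parallel to no nonzero $\bar a_i$, and view it as a linear function
on~$\Pi$. Then $r_e$ is the unique maximizer of $\theta$ on $Q(e)$.

Suppose that $j$ is added. The maximum of $\theta$ on $Q(\{p,q,j\})$ is
smaller, and it is attained at a vertex $r\ne r_e$. By duality, $\theta$
is a strictly positive combination of two independent normals of
constraints that are tight at~$r$. These constraints are not $p$ and~$q$,
so say that they are $p$ and~$j$. Then $a_q\cdot r<0$, and $\{p,j\}$ is a
successor. The argument can now be repeated with the same~$\theta$.

The pairs obtained in this way are distinct, and each has one normal on
either side of the line spanned by~$\theta$. So there are at most $k^2/4$
of them. Whatever happened before, the algorithm therefore leaves $v$
within the next $k^2/4$ pivots with probability at least $2^{-k^2/4}$.
This proves~(i).

\paragraph{Case (ii): least index.}
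By the same reasoning, (ii) follows from the next lemma.

\begin{lemma}\label{lem:short}
Under the least index rule, from every improving pair $e_0$ at $v$ some
choice of successors leads to an unblocked pair in at most $k-2$ pivots.
\end{lemma}

\begin{proof}
We build sets $e_0=A_0\subset A_1\subset\cdots\subseteq C$ with
$|A_i|=i+2$. Write $Q_i=Q(A_i)$; this polygon may be unbounded, but it
contains no line. Call a vertex $y$ of $Q_i$ \emph{covered} if, for each
of the two sides $\sigma$ of $Q_i$ at~$y$, there is a pair
$e\subseteq A_i$ such that $e$ is reachable from $e_0$ in at most $i$
pivots, $r_e=y$, and one of the two lines of $e$ contains~$\sigma$. We
maintain the following invariant, which holds for the wedge~$Q_0$.
\begin{quote}
If $Q_i$ is unbounded, all its vertices are covered. If $Q_i$ is bounded,
all but at most one of them are covered.
\end{quote}
In particular, there is always a covered vertex. If no constraint is
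violated at a covered vertex, we have found an unblocked pair, and
$i\le k-2$. Otherwise let $j$ be the least index that is violated at
\emph{some} covered vertex, and put $A_{i+1}=A_i\cup\{j\}$. By this
choice, the least index rule adds $j$ at \emph{every} covered vertex
where $j$ is violated. It remains to check the invariant.

The vertices of $Q_{i+1}$ outside $\lambda_j$ are vertices of $Q_i$, and
they stay covered if they were. The line $\lambda_j$ meets the interior
of $Q_i$ and creates one new side. Let $y$ be an endpoint of this side.
From $y$, the boundary of $Q_i$ continues into the open half-plane
$a_j\cdot r>0$ along a side~$\sigma_y$.

Suppose that $\sigma_y$ ends there in a covered vertex. Take a pair
$\{p,q\}$ for that vertex with $\sigma_y\subset\lambda_p$. By
Lemma~\ref{lem:segment}, it has the successor $\{p,j\}$, located at~$y$.
This successor serves for the new side at~$y$. If $y$ is not a vertex of
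$Q_i$, it serves for the other side as well. If $y$ is a covered vertex
of $Q_i$, an old pair serves for the other side. Hence $y$ is covered,
unless $y$ is an uncovered vertex of $Q_i$, or $\sigma_y$ leads to an
uncovered vertex, or $\sigma_y$ leads to infinity.

Let $Q_i$ be bounded, with an uncovered vertex~$w$. If
$a_j\cdot w\le0$, then only $w$ can be uncovered in $Q_{i+1}$. If
$a_j\cdot w>0$, then $w$ disappears. In that case the sides $\sigma_y$ of
the two endpoints cannot both lead to $w$, because a covered vertex is
cut off as well. So again at most one vertex is uncovered.

Finally, let $Q_i$ be unbounded, and suppose that $\sigma_y$ leads to
infinity in a direction $u$, so that $a_j\cdot u>0$. Let $z$ be a vertex
of $Q_i$ that is cut off. We claim that $Q_{i+1}$ is bounded. If not, it
has a recession direction~$d$, and $a_j\cdot d\le0$. Since $Q_i$ contains
no line, $u$ and $d$ are independent. Write $z=y+\alpha d+\beta u$. Then
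$\alpha\ge0$, because the line of $\sigma_y$ supports $Q_i$, and hence
$\beta>0$, because $a_j\cdot z>0$. But then $z\pm\beta u\in Q_i$, so $z$
is not a vertex. This proves the claim. The new side thus has two
endpoints. Their sides $\sigma_y$ cannot both lead to infinity, since
then no vertex would be cut off. So at most one vertex of $Q_{i+1}$ is
uncovered.
\end{proof}

\paragraph{Case (iii): random tie-breaking.}
Call $p\in C$ an \emph{anchor} if $\lambda_p$ meets $Q(C)$. Every blocked
pair $e$ is blocked by an anchor: on a segment from $r_e$ to a point of
$Q(C)$, take the blocker whose line is crossed last. Put
\[
  \pi_m=\prod_{i=1}^m\Big(1-\frac1{2i}\Big).
\]
This sequence decreases from $\pi_0=1$. For $m\ge1$ it satisfies
$2m\,\pi_m=\pi_0+\dots+\pi_{m-1}$ and $\pi_m\ge1/(2\sqrt m)$.

Suppose that the current pair $e$ contains an anchor $p$ and has $m$
blockers. We claim that, with probability at least $\pi_m$, the walk
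keeps $p$ until it reaches an unblocked pair. This is clear for $m=0$.
For $m\ge1$, fix $y\in\lambda_p\cap Q(C)$, and order the blockers by the
points where their lines cross $(r_e,y]$, starting from~$r_e$. All other
constraints hold on the whole segment. If the $i$-th blocker $j$ is
added, then $\{p,j\}$ is a successor by Lemma~\ref{lem:segment}, and it
has at most $m-i$ blockers. By induction, the probability is at least
$\frac1{2m}\sum_{i=1}^m\pi_{m-i}=\pi_m$.

Let $e_1,\dots,e_\tau$ be the pairs selected at~$v$. By~(i), $\tau$ is
almost surely finite. Let $B_i$ be the event that $i<\tau$ and that the
constraint added at $e_i$ belongs to all of $e_{i+1},\dots,e_\tau$. At a
blocked pair an anchor is added with probability at least $1/k$, so
\[
  \Pr[B_i]\ \ge\ \frac{\pi_k}{k}\,\Pr[\tau>i]\ \ge\ \frac{\Pr[\tau>i]}{2k^{3/2}} .
\]
At most two of the events $B_i$ occur, since they account for different
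elements of~$e_\tau$. Summing over $i\ge1$ gives
$\E[\tau]-1\le4k^{3/2}$. This proves~(iii), and with it
Theorem~\ref{thm:vertex}.\qed

\section{Discussion}
\label{sec:disc}

The difference between the two deterministic rules already shows in their
shortest pivot sequences. By Lemma~\ref{lem:short}, the least index rule
always leaves open a way out of a nonoptimal vertex that has linear
length. In Example~2, every sequence of improving pivots that leaves the
origin has length at least $(k-1)\ell$. So with the largest pivot ratio
test, \emph{every} rule for choosing the improving direction needs
$\Omega(n^2)$ pivots on some program in three variables.

Redundant constraints are essential for our examples. Suppose that every
constraint defines a facet. Then the normals at a vertex $v$ span a cone
over a convex $k_v$-gon, and the blockers of a pair $\{p,q\}$ are the
corners on one side of the chord~$pq$. There are at most $k_v-3$ of them,
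since the third member of the basis does not block. A successor $\{p,j\}$
is not blocked by $q$, so its blockers are the old blockers strictly
between $p$ and~$j$. Hence at most $k_v-2$ pivots start at~$v$, whatever
choices are made. By Euler's formula, the total is at most
$\sum_v(k_v-2)=2n-4$.

In dimension four, removing redundant constraints does not help. Given
one of our examples, consider
\[
  \min\big\{x_3+Mx_4\ :\ a_i\cdot x+(b_i-\|a_i\|)\,x_4\le b_i
  \text{ for all }i,\ \ 0\le x_4\le1\big\},
\]
where $x=(x_1,x_2,x_3)$. In the slice $x_4=1$, the $n$ old constraints
touch the unit ball at distinct points. Thus all $n+2$ constraints define
facets. For large $M$, no pivot direction that increases $x_4$ is
improving. A walk that starts with $x_4\ge0$ in its basis is then the
same as before, with the same pivot elements. So the three lower bounds
of Theorem~\ref{thm:low} also hold for irredundant descriptions of
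$4$-polytopes with at most $n+2$ facets.

Several questions remain. We have located $\log_2\fpiv(n)/n^2$ only
between $\frac1{24}$ and~$\frac14$, and $\log_2\find(n)/n$ only between
$\frac12$ and~$1$, up to lower-order terms. The constant $c$ that comes
from Example~3 is extremely small. Example~2 relies on rows of very
different lengths, and we do not know how the largest pivot rule behaves
in dimension three when all rows have length~$1$. Finally, as
in~\cite{KMSZ1}, we stop counting at the first optimal vertex. The lower
bounds remain valid if the pivots needed to find an optimal basis there
are counted too, but our upper bounds do not cover those pivots.

\end{document}
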